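\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{poly}}

\title{Learning Markov Random Fields of Arbitrary Order from Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

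\begin{abstract}
We consider the recovery of a Markov random field on $n$ binary variables from one trajectory of its Glauber dynamics. From independent samples, a single interaction among many variables is as hard to find as a parity with noise. Gaitonde, Moitra, and Mossel [STOC 2025] showed that a trajectory avoids this barrier when the order and degree are bounded. Their running time is still exponential in the order, and they observe unsuccessful update attempts. Their later work dispenses with these observations for pairwise models of bounded degree.

We show that neither the order nor the degree has to be bounded. If the width is at most a constant and the nonzero coefficients are at least a constant, we recover the model in polynomial time from the spin flips alone, from any starting configuration and with no mixing assumption. The interactions may involve any number of variables. More generally, for constant width the running time is polynomial in $n$, in the inverse of the smallest coefficient, and in $2^r$, where $r$ is the largest rank over $\F_2$ of the interactions at one site. When update attempts are observed, we also learn \emph{every} model of bounded width with polynomially many terms in quasipolynomial time, and in time $n^{O(\log\log n)}$ if the order is logarithmic.
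\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A Markov random field (MRF) on $n$ binary spins is a distribution
\[
\pi(x)\propto \exp(\psi(x)),\qquad \psi(x)=\sum_{\emptyset\neq S\subseteq[n]}\theta_S\chi_S(x),
\]
where $\chi_S$ is the product of the spins in $S$. The sets with $\theta_S\neq0$ are its \emph{interactions}. The \emph{order} $k$ is the size of the largest interaction, and $k=2$ gives the Ising model. The \emph{degree} $d$ is the largest number of sites that share an interaction with a given site. The \emph{width} $\lambda$ bounds $\sum_{S\ni i}|\theta_S|$ at every site $i$.

From independent samples, models of bounded width can be learned in time $n^{O(k)}$ \cite{KM17}. This exponent is believed to be necessary, because a sample from the one-term model $\psi=\theta\chi_S$ is an example of a parity with noise \cite{BGS14,KM17}. If $S$ is an arbitrary set, the best known algorithm takes time $2^{O(n/\log n)}$ \cite{BKW03}.

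Data from a physical or social system more often form a trajectory than a collection of independent samples. Bresler, Gamarnik, and Shah \cite{BGS18} therefore proposed to learn the model from its Glauber dynamics. Gaitonde, Moitra, and Mossel \cite{GMM25a} discovered that this problem can be computationally \emph{easier} than the classical one. They find the dependency graph in time $\poly(d^k,e^{\lambda k},1/\alpha)\cdot n^2\log n$, where $\alpha$ measures the strength of the edges. Their learner sees every attempt of a site to update, including those that change nothing. In \cite{GMM25b}, the same authors argue that a realistic learner sees only the flips, and they learn Ising models of bounded degree under this restriction.

These results leave open how much of the parity barrier dynamics really removes. The factor $d^k$ is the cost of an exhaustive search within a neighborhood. It is exponential in the order, and it is no better than $n^k$ when the degree is large. In this work we remove the exhaustive search, and obtain efficient algorithms for models whose interactions have any size.

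\subsection{Main Results}

Formal definitions are in Section~\ref{sec:prelims}. The chain runs in continuous time from an arbitrary configuration, and each site attempts to update at rate one. We regard the interactions that contain a given site as vectors in $\F_2^n$. The \emph{local dimension} $r$ of the model is the largest dimension of their span, over all sites.

\begin{theorem}[Theorem~\ref{thm:flips}, informal]\label{thm:intro1}
Suppose that $\pi$ has width at most $\lambda$ and local dimension at most $r$, and that its nonzero coefficients have magnitude at least $\alpha$. There is an algorithm that observes only the flips of one trajectory of the Glauber or Metropolis dynamics and, with high probability, outputs all interactions and their coefficients to accuracy $\varepsilon$. The trajectory length and the running time are
\[
\poly\left(n,\ e^{\lambda r},\ 1/\alpha,\ 1/\varepsilon\right).
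\]
\end{theorem}

The order and degree do not appear in this bound. Each site belongs to at most $\lambda/\alpha$ interactions, so $r\le\lambda/\alpha$. In the usual regime of constant width and constant interaction strength, no structural assumption is left.

\begin{corollary}\label{cor:intro}
There is an absolute constant $C$ such that, for all $\lambda$ and $\alpha$, every MRF of width at most $\lambda$ whose nonzero coefficients have magnitude at least $\alpha$ can be learned from the flips of one trajectory in time $O_{\lambda,\alpha}((n/\varepsilon)^C)$.
\end{corollary}

For constant width and $\alpha\ge 1/\poly(n)$, Theorem~\ref{thm:intro1} remains polynomial up to $r=O(\log n)$. This covers models in which each site takes part in $O(\log n)$ parity checks of arbitrary weight. Since $r\le d+1$, it also covers all models of logarithmic degree. The factor $e^{O(\lambda r)}$ plays the role of the factor $2^d$ in the parameter learning algorithm of \cite{GMM25b}. Its exponent is optimal up to a constant, even for a learner who sees update attempts (Proposition~\ref{prop:lb1}).

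Our second result drops the assumptions on $r$ and $\alpha$, and allows polynomially many interactions at each site. It uses the observation model of \cite{BGS18,GMM25a}.

\begin{theorem}[Theorems~\ref{thm:sieve} and \ref{thm:sparse}, informal]\label{thm:intro2}
Suppose that $\pi$ has width at most $\lambda$ and that each site belongs to at most $s$ interactions. From one trajectory of the Glauber dynamics with its update attempts, all coefficients can be learned to accuracy $\varepsilon$
\begin{enumerate}
\item in time $\poly(n)\cdot N^{O_\lambda(\log\log N)}$, where $N=s2^k/\varepsilon$, if the order is at most $k$;
\item in time $(nM)^{O_\lambda(M)}$, where $M=\log^2(2s)+\log(1/\varepsilon)$, whatever the order.
\end{enumerate}
\end{theorem}

Thus, for constant width and inverse polynomial accuracy, any factor graph whose tables have polynomial total size is learnable in time $n^{O(\log\log n)}$. The bounds of \cite{KM17,GMM25a} for this class are $n^{O(\log n)}$. Any model with polynomially many terms is learnable in time $n^{O(\log^2n)}$, where those bounds are exponential. Some dependence on $s$ is necessary: under a width bound alone, recovering all coefficients of an order $k$ model requires a trajectory of length $n^{\Omega(k)}$ (Proposition~\ref{prop:lb2}).

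Our results have limitations. We do not obtain a running time polynomial in $s$ for all orders, and we do not know whether Theorem~\ref{thm:intro2} holds from flips alone. For bounded degree, the algorithms of \cite{GMM25a,GMM25b} have a better dependence on $n$ than ours. They run in nearly quadratic time on a trajectory of length $O(\log n)$, while our trajectories have polynomial length.

\subsection{Other Related Work}

\noindent\textbf{Learning Graphical Models from Dynamics.} Parameter learning for Ising models with observed update attempts is studied in \cite{DLVM21,GM24}. Recent work learns Gaussian graphical models from a trajectory without mixing \cite{SWMM26,TD26}. All of these models are pairwise. Jayakumar, Lokhov, Misra, and Vuffray \cite{JLMV24} learn from samples of a distribution that approximately satisfies detailed balance. Liu, Mohanty, Raghavendra, Rajaraman, and Wu \cite{LMRRW24} show by an entropy argument that the time-averaged law of a slowly mixing chain is locally stationary. Our Lemma~\ref{lem:balanced} is a variant of their argument.

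\medskip\noindent\textbf{Learning MRFs from I.I.D. Samples.} Efficient algorithms at all temperatures were developed in \cite{Bre15,VMLC16} for Ising models and in \cite{HKM17,KM17} for higher orders. Santhanam and Wainwright \cite{SW12} proved that the sample complexity must be exponential in the width.

\medskip\noindent\textbf{Learning Boolean Functions from Random Walks.} Bshouty, Mossel, O'Donnell, and Servedio \cite{BMOS05} find the large Fourier coefficients of low degree from a labeled random walk on the cube. Jackson and Wimmer \cite{JW14} handle parities of any degree in quasipolynomial time, and \cite{CMM26} studies gradient methods for juntas. In that model the law of the walk is known and does not depend on the target function. In ours, the unknown function drives the walk. Our local dimension is the Fourier dimension, in the sense of \cite{GOSSW11}, of the local fields.

\section{Technical Overview}\label{sec:overview}

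We write configurations as vectors in $\F_2^n$, so that flipping site $j$ adds the basis vector $e_j$. The rate at which site $i$ flips is $c_i(x)$. It is a known function of the local field $f_i(x)=\psi(x+e_i)-\psi(x)$.

\subsection{Prior Work and Challenges}

The algorithms of \cite{GMM25a,GMM25b} first test each pair of sites for adjacency and then fit a function on each neighborhood. At high order the first step gives almost nothing. If site $i$ belongs to ten random interactions of size $n/2$, nearly every site is its neighbor. We must learn how these neighbors are grouped into interactions, and this requires comparing $c_i$ at configurations that differ in many coordinates.

The trajectory moves between such configurations along paths whose probabilities are products of unknown rates. These probabilities are correlated with the quantity being compared. The signed sums that isolate Fourier coefficients under a uniform walk therefore no longer cancel. We give two ways around this problem. The first uses only tests that are unaffected by positive weights. The second removes the weights.

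\subsection{Finding Periods from Flips}

Call $e\in\F_2^n$ a \emph{period} of site $i$ if every interaction containing $i$ meets $e$ in an even number of sites. The periods form a subspace $K^*$ of codimension at most $r$, and $c_i$ is constant on its cosets. As in Simon's problem \cite{Sim97}, we look for this hidden subspace. We maintain a subspace $K\subseteq K^*$ and enlarge it by one dimension at a time. Once $K$ has codimension $O(r)$, the rate $c_i$ is a table with $2^{O(r)}$ entries, and we estimate them directly.

\medskip\noindent\textbf{Testing a Period.} For a coset $g$ of $K$ and a time $\tau$, consider
\[
D(g)=\E\left[\one\{X_\tau+X_0\in g\}\,\bigl(c_i(X_\tau)-c_i(X_0)\bigr)^2\right].
\]
If $g$ consists of periods then $D(g)=0$, however the paths are weighted. The use of a squared difference comes from \cite{GMM25a,GMM25b}, where the two configurations differ at one site. Here they may be far apart. A flip of $i$ just after time $\tau$ is a noisy reading of $c_i(X_\tau)$. By time reversal, a flip just \emph{before} time $0$ is a reading of $c_i(X_0)$, and it does not interfere with the path in between. Repeated flips supply the squares.

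\medskip\noindent\textbf{Choosing the Candidates.} The test is informative only if the chain realizes the displacement $g$ with noticeable probability. By the pigeonhole principle, it suffices to exhibit more than $2^r$ such displacements, since two of them differ by a period. Prescribing $r$ particular flips would cost a factor $n^r$. Instead we follow the span of the flips in $\F_2^n/K$ and control only those flips that enlarge it. This yields a list of displacements that \emph{every} chain with rates in $[\kappa,1]$ realizes, from every starting point, with probability $\kappa^{O(r)}/\poly(n)$. The list depends on $K$ but not on the unknown rates.

\subsection{Recovering Sparse Fields from Update Attempts}

An update attempt that fails has probability $1-c_j(x)$ and leaves $x$ unchanged. Since $\sum_{a\ge0}(1-c_j)^a=1/c_j$, summing over the number of failures before a flip cancels the probability of that flip. A similar series gives $\log c_i$. We can therefore estimate moments of $f_i(x+e)$ for short displacements $e$ of our choice, as if we had the local membership queries of \cite{AFK13}.

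The other sites keep moving while such a pattern of $L$ updates takes place. Shrinking the window until they are idle would cost a factor $n^{L}$. We show that their effect is analytic in the length of the window, on a scale that depends on the order and not on $n$ or the degree, and we remove it by extrapolation. This reduces the cost to $(\lambda kL)^{O(L)}$. Two combinatorial decoding procedures then give the two parts of Theorem~\ref{thm:intro2}.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation.} Let $G=\F_2^n$ and $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. We write $\widehat f(S)$ for the Fourier coefficients of $f:G\to\mathbb{R}$. For $e\in G$, the notation $e\subseteq J$ means that $e$ is supported in $J$. The norm $\|\cdot\|_1$ of a signed measure is its total mass. Unsubscripted $O(\cdot)$ and $\poly(\cdot)$ hide absolute constants. Running times count arithmetic operations. A trajectory of length $T\ge1$ has $O(nT)$ events except with exponentially small probability, and we absorb this into the failure probability.

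\subsection{Markov Random Fields}

Let $\cF_i=\{S\ni i:\theta_S\neq0\}$. The local field at $i$ is
\[
f_i(x)=\psi(x+e_i)-\psi(x)=-2\sum_{S\in\cF_i}\theta_S\chi_S(x).
\]
It suffices to learn each $f_i$ separately. The first assumption below is in force throughout. The second is used only for Theorem~\ref{thm:intro1}.

\begin{assumption}[Width]\label{as:width}
For a known $\lambda\ge1$ and every $i$, we have $\sum_{S\ni i}|\theta_S|\le\lambda$.
\end{assumption}

\begin{assumption}[Dimension and Nondegeneracy]\label{as:dim}
For a known integer $r\ge1$, each $\cF_i$ spans a subspace of $\F_2^n$ of dimension at most $r$. For a known $\alpha\in(0,1]$, every nonzero $\theta_S$ satisfies $|\theta_S|\ge\alpha$.
\end{assumption}

The \emph{period space} of site $i$ is $K_i^*=\{e\in G:\chi_S(e)=1\text{ for all }S\in\cF_i\}$. Under Assumption~\ref{as:dim} it has codimension at most $r$.

\subsection{Glauber and Metropolis Dynamics}

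Each site has an independent Poisson clock of rate one, and each ring carries an independent uniform \emph{mark} in $[0,1]$. When the clock of $j$ rings in configuration $x$, the site flips if the mark is at most $c_j(x)$, where
\[
c_j=\sigma(f_j)=\frac1{1+e^{-f_j}}\quad\text{(Glauber)},\qquad c_j=\min\{1,e^{f_j}\}\quad\text{(Metropolis)}.
\]
We write $(X_t)$ for the chain, $P_t=e^{t\cL}$ for its semigroup, and $\Pr_x$ or $\E_\nu$ to indicate its initial state or law. Both chains are reversible with respect to $\pi$, and both have $c_j\ge\kappa:=e^{-2\lambda}/2$. They satisfy
\begin{gather}
f_j(x)=\log c_j(x)-\log c_j(x+e_j),\label{eq:balance}\\
c_j(x)+c_j(x+e_j)=1+\beta\,c_j(x)c_j(x+e_j),\label{eq:quadratic}
\end{gather}
where $\beta=0$ for Glauber and $\beta=1$ for Metropolis. The learner knows which chain is running.

\begin{fact}\label{fact:gap}
The function $c_i$ is constant on cosets of $K_i^*$. Under Assumption~\ref{as:dim}, for each $e\notin K_i^*$ there is a coset of $K_i^*$ on which $|c_i(x+e)-c_i(x)|\ge2\alpha\kappa$.
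\end{fact}

\begin{proof}
The first claim holds for $f_i$, and hence for $c_i$. If $e\notin K_i^*$, then $f_i(\cdot+e)-f_i$ has a Fourier coefficient of magnitude at least $4\alpha$, so it takes a value at least this large in magnitude. By \eqref{eq:balance}, some $x$ has $|\log c_i(x+e)-\log c_i(x)|\ge2\alpha$. Now use $c_i\ge\kappa$ and the first claim.
\end{proof}

\subsection{Observation Models}

In Section~\ref{sec:flips} the learner observes only the path $(X_t)_{t\le T}$. In Section~\ref{sec:sparse} the learner also observes the times at which each clock rings. The marks are never observed, and $X_0$ is arbitrary. A \emph{statistic of length $w$} is a function of the observations in a time window of length $w$, and possibly of fresh random coins.

\section{Anticoncentration and Local Equilibrium}\label{sec:anti}

This section contains the two facts that replace a mixing assumption. The first gives lower bounds on the probabilities of displacements in a quotient of $G$. The second shows that, at a random time, the chain looks reversible on short windows.

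\subsection{Reachability via Random Flags}

Fix a subspace $K\subseteq G$. Let $Q=G/K$ and $v_j=e_j+K$. For a subspace $W\subseteq Q$, let $N(W)$ be the number of sites $j$ with $v_j\notin W$. This number is positive unless $W=Q$.

\begin{definition}\label{def:flag}
The \textbf{random flag} of $Q$ starts from $W_0=\{0\}$. For $1\le l\le\dim Q$, choose $j_l$ uniformly among the sites with $v_{j_l}\notin W_{l-1}$, and let $W_l$ be the span of $W_{l-1}$ and $v_{j_l}$.
\end{definition}

Set
\[
\rho=\kappa e^{-4},\qquad \cT=\{0\}\cup\{2^a/n:\ a=0,1,\ldots,\lceil2\log_2n\rceil\}.
\]

\begin{proposition}[Reachability]\label{prop:reach}
Let $x\in G$ and $g\in Q$.
\begin{enumerate}
\item For $0\le l\le\dim Q$, we have $\sum_{t\in\cT}\Pr_x(X_t+x\in g)\ge\rho^{\,l}\Pr(g\in W_l)$.
\item For $t\ge n$, we have $\Pr_x(X_t+x\in g)\ge\rho^{\dim Q}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first part is trivial for $l=0$, so let $l\ge1$. Fix a possible value $\mathsf W=(W_1,\ldots,W_l)$ of the flag with $g\in W_l$. Put $N_m=N(W_{m-1})$ and $n_m=N(W_{m-1})-N(W_m)$, so that
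\[
\Pr(\mathsf W)=\prod_{m=1}^l n_m/N_m .
\]
Since $1/n\le\sum_m1/N_m\le n$, there is $t\in\cT$ with $t=\gamma\sum_m1/N_m$ and $\gamma\in[1,2)$. Divide $[0,t]$ into consecutive slots $I_l,I_{l-1},\ldots,I_1$, in this order, with $|I_m|=\gamma/N_m$.

Give every site a second, independent \emph{dummy} clock of rate one, which has no effect on the chain. Define the \emph{deficit} at time $u$ to be the element $g+(X_u+x+K)$ of $Q$. Let $\mathcal E_{\mathsf W}$ be the event that the following hold in each slot $I_m$:
\begin{itemize}
\item Among the $2N_m$ clocks of the sites with $v_j\notin W_{m-1}$ there is exactly one ring, and its site has $v_j\in W_m$.
\item If the deficit at the start of $I_m$ lies in $W_{m-1}$, this ring is a dummy. Otherwise it is a real ring with mark at most $\kappa$, which forces a flip.
\end{itemize}
No condition is placed on the sites with $v_j\in W_{m-1}$.

On $\mathcal E_{\mathsf W}$, the deficit lies in $W_m$ at the start of $I_m$ and in $W_{m-1}$ at its end. This follows by induction from $g\in W_l$, because $W_m/W_{m-1}$ has two elements and the unconstrained sites do not change the deficit modulo $W_{m-1}$. Hence $X_t+x\in g$ on $\mathcal E_{\mathsf W}$.

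Given the past, the conditions in slot $I_m$ have probability at least $e^{-2\gamma}\cdot\gamma(n_m/N_m)\cdot\kappa\ge\rho\,n_m/N_m$. Therefore $\Pr(\mathcal E_{\mathsf W})\ge\rho^{\,l}\Pr(\mathsf W)$.

Finally, distinct flags with the same $t$ give disjoint events. To see this, read all rings, real and dummy, backwards from time $t$, and keep track of the span of the corresponding vectors $v_j$. On $\mathcal E_{\mathsf W}$, the successive nonzero values of this span are $W_1,\ldots,W_l$. Summing over $\mathsf W$ proves the first part.

For the second part, take $l=\dim Q$ and $\gamma=1$, and place the slots at the end of $[0,t]$. The deficit at the start of the first slot lies in $W_l=Q$ automatically. All flags now share the same $t$, and their probabilities sum to one.
\end{proof}

\subsection{Balanced Distributions}

\begin{definition}\label{def:balanced}
A distribution $\nu$ on $G$ is \textbf{$\eta$-balanced} if the following hold.
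\begin{enumerate}
\item[(B1)] For every $m$, each coset of each subspace of codimension $m$ has $\nu$-mass at least $\rho^m$.
\item[(B2)] If $X_0\sim\nu$ and $\delta\le1/3$, the laws of $(X_0,X_\delta,X_{2\delta},X_{3\delta})$ and $(X_{3\delta},X_{2\delta},X_\delta,X_0)$ differ by at most $\eta$ in $\|\cdot\|_1$.
\item[(B3)] For every $j$, we have $\sum_x|\nu(x)c_j(x)-\nu(x+e_j)c_j(x+e_j)|\le\eta$.
\end{enumerate}
\end{definition}

An average of $\eta$-balanced distributions is again $\eta$-balanced.

\begin{lemma}\label{lem:balanced}
For $\eta\in(0,1]$ there is $\Lambda=O(\lambda n/\eta^2)$ such that, for every $z\in G$, the distribution $\nu_z=\Lambda^{-1}\int_0^\Lambda P_{n+u}(z,\cdot)\,du$ is $\eta$-balanced.
\end{lemma}

\begin{proof}
Property (B1) follows from the second part of Proposition~\ref{prop:reach}. Write $\nu=\nu_z$ and $h=\nu/\pi$. For all $x,y$ we have $P_1(x,y)\ge(\kappa/e)^n$: let each site where $x$ and $y$ differ ring once with mark at most $\kappa$, and let no other site ring. Also $\pi(y)\ge2^{-n}e^{-2\lambda n}$. Hence $\|\log h\|_\infty=O(\lambda n)$.

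By reversibility, the ratio of the two laws in (B2) at $(y_0,\ldots,y_3)$ is $h(y_0)/h(y_3)$. Their relative entropy is therefore
\[
\sum_x(\nu-\nu P_{3\delta})(x)\log h(x)\le\frac2\Lambda\|\log h\|_\infty .
\]
Similarly, since $\nu\cL=(P_{n+\Lambda}-P_n)(z,\cdot)/\Lambda$,
\[
\sum_j\sum_x\nu(x)c_j(x)\log\frac{h(x)}{h(x+e_j)}=-\sum_x(\nu\cL)(x)\log h(x)\le\frac2\Lambda\|\log h\|_\infty .
\]
The $j$th term on the left is the relative entropy between the two measures in (B3). These have equal total mass, which is at most one. Pinsker's inequality now gives (B2) and (B3).
\end{proof}

Our algorithms access the trajectory only through the next proposition.

\begin{proposition}[Estimation]\label{prop:estimate}
Let $Y_1,\ldots,Y_m$ be statistics of length $w$, bounded by $B\ge1$ in absolute value, and let $\eta,\xi,\zeta\in(0,1/2]$. From any point of the trajectory, the next
\[
O\left((w+\lambda n/\eta^2)\,B^2\xi^{-2}\log(m/\zeta)\right)
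\]
units of time yield empirical averages $\widehat Y_1,\ldots,\widehat Y_m$ with the following property. With probability at least $1-\zeta$, there is one $\eta$-balanced distribution $\nu$ such that $|\widehat Y_a-\E_\nu Y_a|\le\xi$ for all $a$.
\end{proposition}

\begin{proof}
Take $O(B^2\xi^{-2}\log(m/\zeta))$ consecutive blocks of length $n+\Lambda+w$. In each block, evaluate the statistics on a window that starts $n+u$ after the start of the block, with $u$ uniform in $[0,\Lambda]$. If the block starts at $z$, the conditional mean of $Y_a$ given the past is $\E_{\nu_z}Y_a$. Let $\nu$ be the average of these distributions $\nu_z$ over the blocks, and apply the Azuma--Hoeffding inequality to each $Y_a$.
\end{proof}

The distribution $\nu$ is random, may be far from $\pi$, and changes between applications of the proposition. Our arguments hold for every balanced $\nu$.

\section{Periods and Learning from Flips}\label{sec:flips}

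We now prove Theorem~\ref{thm:intro1}. Section~\ref{sec:stat} gives the test for a period, Section~\ref{sec:cand} constructs the candidates, and Section~\ref{sec:final} combines them. Fix a site $i$, and write $c=c_i$ and $K^*=K_i^*$. Let $\tau$ be the sum of four independent uniform elements of $\cT$, independent of the chain. Note that $\tau\le8n$.

\subsection{Flip Statistics}\label{sec:stat}

For a coset $g$ of a subspace $K$, define
\[
D_\nu(g)=\E_\nu\left[\one\{X_\tau+X_0\in g\}\,\bigl(c(X_\tau)-c(X_0)\bigr)^2\right].
\]

\begin{proposition}\label{prop:stat}
Let $0<\delta\le1/(3n)$. There is a statistic $Z_g$ of length $O(n)$ that uses only the flips, is bounded by $8\delta^{-3}$, and satisfies
\[
|\E_\nu Z_g-D_\nu(g)|=O(n\delta+\eta\delta^{-3})
\]
for every $\eta$-balanced $\nu$.
\end{proposition}

\begin{proof}
For $y=(y_0,y_1,y_2,y_3)\in G^4$ and $m\in\{1,2,3\}$, put
\[
A_m(y)=\delta^{-m}\,\one\{y_l=y_{l-1}+e_i\text{ for }1\le l\le m\},\qquad B=A_1-A_2+\beta A_3 .
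\]
We claim that
\begin{equation}\label{eq:short}
|\delta^{-1}P_\delta(x,x+e_i)-c(x)|\le n\delta .
\end{equation}
Indeed, the probability that the only ring in $[0,\delta]$ is a flip of $i$ is $\delta e^{-n\delta}c(x)$. Any other way to reach $x+e_i$ involves a ring of $i$ and another ring, which has probability at most $n\delta^2$.

Suppose that $y$ consists of the states at times $0,\delta,2\delta,3\delta$ of the chain started at $x$. Write $a=c(x)$ and $a'=c(x+e_i)$. By \eqref{eq:short}, the means of $A_1,A_2,A_3$ are $a$, $aa'$, $a^2a'$, up to $O(n\delta)$. Multiplying \eqref{eq:quadratic} by $a$ gives $a^2=a-aa'+\beta a^2a'$. Hence $B$ has mean $c(x)^2+O(n\delta)$.

For convenience, let the window be $[-3\delta,\tau+3\delta]$, so that $X_{-3\delta}\sim\nu$. Set
\begin{gather*}
y^-=(X_0,X_{-\delta},X_{-2\delta},X_{-3\delta}),\qquad y^+=(X_\tau,X_{\tau+\delta},X_{\tau+2\delta},X_{\tau+3\delta}),\\
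Z_g=\one\{X_\tau+X_0\in g\}\left(B(y^-)-2A_1(y^-)A_1(y^+)+B(y^+)\right).
\end{gather*}
By (B2), the law of $y^-$ is within $\eta$ of the law of a \emph{forward} run started from $\nu$. The process after time $0$ depends on $y^-$ only through $X_0$. At a cost of $8\eta\delta^{-3}$ in the mean, we may thus assume that $X_0\sim\nu$ and that, given $X_0$ and $X_\tau$, the sequences $y^-$ and $y^+$ are independent forward runs from these two points. The last factor of $Z_g$ then has conditional mean $(c(X_0)-c(X_\tau))^2+O(n\delta)$.
\end{proof}

\subsection{Candidate Periods}\label{sec:cand}

Set
\[
\ell=2r+2,\qquad p=\left(\frac{\rho^{\,\ell}}{2^{\ell+1}\,n\,|\cT|}\right)^4 .
\]

\begin{lemma}\label{lem:cand}
Let $K$ be a subspace such that $Q=G/K$ has dimension at least $\ell$. Without observing the chain, we can compute in time $\poly(n,2^r)\log(1/\zeta)$ a list $\mathcal C$ of $\poly(n,2^r)$ nonzero elements of $Q$ such that, with probability at least $1-\zeta$:
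\begin{enumerate}
\item every subspace of $Q$ of codimension at most $r$ contains an element of $\mathcal C$;
\item for every $g\in\mathcal C$ and $x\in G$, we have $\Pr_x(X_\tau+x\in g)\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample the random flag of $Q$ and independent fair bits $u_1,\ldots,u_\ell$. Let $g_0=0$ and $g_l=g_{l-1}+u_lv_{j_l}$. Given the sites $j_1,\ldots,j_l$, the element $g_l$ is uniform on $W_l$. Its law is therefore
\[
q_l(g)=2^{-l}\Pr(g\in W_l).
\]
From $O(4^\ell(n+\log(1/\zeta)))$ independent runs, we estimate all the values $q_l(g)$ with $l\le\ell$ to within $2^{-\ell-2}$. Let $\mathcal H$ consist of the elements with some estimate at least $\frac34\cdot2^{-\ell}$. Then $\mathcal H$ contains every $g$ with $\max_lq_l(g)>2^{-\ell}$, and all its elements have $\max_lq_l(g)\ge2^{-\ell-1}$. In particular $|\mathcal H|\le(\ell+1)2^{\ell+1}$. Define
\[
\mathcal A=\mathcal H+\{0,v_1,\ldots,v_n\},\qquad\mathcal C=(\mathcal A+\mathcal A)\setminus\{0\}.
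\]

We have $q_0(g_0)=1$ and $q_\ell(g_\ell)\le2^{-\ell}$. So every run has a first index $l\ge1$ with $q_l(g_l)\le2^{-\ell}$. At this index $g_{l-1}\in\mathcal H$, and hence $g_l\in\mathcal A$. It follows that
\[
1\le\sum_{l=1}^\ell\Pr\left(g_l\in\mathcal A,\ q_l(g_l)\le2^{-\ell}\right)\le\ell\,|\mathcal A|\,2^{-\ell}.
\]
Thus $|\mathcal A|\ge2^\ell/\ell>2^r$. Any subspace of codimension at most $r$ therefore has a coset with two distinct elements of $\mathcal A$, and their sum lies in the subspace. This proves the first claim.

Each $g\in\mathcal H$ has $\Pr(g\in W_l)\ge2^{-\ell-1}$ for some $l\le\ell$. Each $g\in\{0,v_1,\ldots,v_n\}$ has $\Pr(g\in W_1)\ge1/n$. By Proposition~\ref{prop:reach}, running the chain from any state for a uniformly random time in $\cT$ produces any given one of these displacements with probability at least $p^{1/4}$. An element of $\mathcal C$ is a sum of four of them, so the second claim follows from the Markov property.
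\end{proof}

\begin{corollary}\label{cor:sep}
Suppose that Assumption~\ref{as:dim} holds, that $K\subseteq K^*$, and that $\mathcal C$ satisfies the conclusions of Lemma~\ref{lem:cand}. Then some $g\in\mathcal C$ is contained in $K^*$. Moreover, for every balanced $\nu$ and $g\in\mathcal C$,
\[
D_\nu(g)=0\ \text{ if }g\subseteq K^*,\qquad D_\nu(g)\ge\Gamma:=4\alpha^2\kappa^2\rho^{\,r}p\ \text{ otherwise}.
\]
\end{corollary}

\begin{proof}
The first statement is the first part of Lemma~\ref{lem:cand}, applied to $K^*/K$. If $g\subseteq K^*$, then $c(X_\tau)=c(X_0)$ whenever $X_\tau+X_0\in g$. Otherwise $g\subseteq e+K^*$ for some $e\notin K^*$. By (B1), with probability at least $\rho^{\,r}$ the state $X_0$ lies in the coset that Fact~\ref{fact:gap} provides for $e$. Given any such $X_0$, we have $X_\tau+X_0\in g$ with probability at least $p$, and then $|c(X_\tau)-c(X_0)|\ge2\alpha\kappa$.
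\end{proof}

\subsection{Final Algorithmic Guarantees}\label{sec:final}

Let $a_0>0$ be a sufficiently small absolute constant. Each estimation step below applies Proposition~\ref{prop:estimate} to a new part of the trajectory.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} LearnField$(i,\varepsilon)$
\begin{enumerate}
\item Set $K=\{0\}$, $\xi=a_0\varepsilon\Gamma$, $\delta=\xi/n$, and $\eta=\xi\delta^3$.
\item While $\dim(G/K)\ge\ell$:
\begin{enumerate}
\item Compute the list $\mathcal C$ of Lemma~\ref{lem:cand}.
\item Estimate the mean of $Z_g$ to accuracy $\xi$ for all $g\in\mathcal C$.
\item Replace $K$ by $K\cup g$, where $g$ has the smallest estimate.
\end{enumerate}
\item For all cosets $z$ of $K$ together, estimate the means of $\one\{X_0\in z\}\cdot\delta^{-1}\one\{X_\delta=X_0+e_i\}$ and $\one\{X_0\in z\}$ to accuracy $\xi$. Let $\widetilde c$ equal the ratio of the two estimates on $z$.
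\item Let $\widetilde f(x)=\log\widetilde c(x)-\log\widetilde c(x+e_i)$. Output the Fourier coefficients of $-\widetilde f/2$ that have magnitude at least $\alpha/2$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:flips}
Suppose that Assumptions~\ref{as:width} and \ref{as:dim} hold, and let $0<\varepsilon\le\alpha/4$ and $\zeta\in(0,1/2]$. Run Algorithm 1 for each site on the flips of the Glauber or Metropolis dynamics. With probability at least $1-\zeta$, it outputs exactly the interactions of $\pi$, each with its coefficient to within $\varepsilon$. The total trajectory length and running time are
\[
\left(n\,e^{\lambda r}/\varepsilon\right)^{O(1)}\log(1/\zeta).
\]
\end{theorem}

\begin{proof}
Each pass through Step 2 increases $\dim K$ by one. There are thus $O(n^2)$ applications of Lemma~\ref{lem:cand} and Proposition~\ref{prop:estimate} over all sites. Give each of them failure probability $a_0\zeta/n^2$, and suppose that all succeed.

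We show by induction that $K\subseteq K^*$. By Proposition~\ref{prop:stat}, every estimate in Step 2(b) is within $O(\xi)\le\Gamma/4$ of $D_\nu(g)$. By Corollary~\ref{cor:sep}, some candidate contained in $K^*$ has estimate at most $\Gamma/4$, and every candidate not contained in $K^*$ has estimate at least $3\Gamma/4$. So the chosen $g$ is contained in $K^*$.

In Step 3, the function $c$ is therefore constant on each coset $z$ of $K$, and $\nu(z)\ge\rho^{\,\ell}$ by (B1). By \eqref{eq:short}, the two means are $\nu(z)(c(z)\pm\xi)$ and $\nu(z)$. Hence
\[
|\widetilde c-c|=O(\xi\rho^{-\ell})\le\varepsilon\kappa/4
\]
on all of $G$. Since $c\ge\kappa$, equation \eqref{eq:balance} gives $\|\widetilde f-f_i\|_\infty\le\varepsilon$. Every Fourier coefficient of $-\widetilde f/2$ is then within $\varepsilon/2$ of the corresponding coefficient of $\sum_{S\in\cF_i}\theta_S\chi_S$, and the threshold $\alpha/2$ selects exactly $\cF_i$.

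The function $\widetilde f$ is constant on cosets of $K$, so its Fourier transform is supported on the annihilator of $K$. This set has fewer than $2^\ell$ elements and is found by Gaussian elimination. Finally, $1/\xi$, $1/\delta$, $1/\eta$, and $|\mathcal C|$ are all at most $(ne^{\lambda r}/\varepsilon)^{O(1)}$.
\end{proof}

Corollary~\ref{cor:intro} follows by taking $r=\lfloor\lambda/\alpha\rfloor$.

\begin{remark}
There are at most $n\lambda/\alpha$ interactions. Accuracy $\varepsilon\alpha/(4n\lambda)$ in each coefficient therefore gives a model $\widetilde\pi$ with $e^{-\varepsilon}\le\widetilde\pi(x)/\pi(x)\le e^{\varepsilon}$ for every $x$. This includes configurations that the chain would take exponential time to reach.
\end{remark}

\begin{remark}
This section uses the width only through $\|f_i\|_\infty\le2\lambda$, so the local fields may be bounded functions of $r$ parities with a large sum of coefficients. Fact~\ref{fact:gap} needs only that the interactions with $|\theta_S|\ge\alpha$ in $\cF_i$ span $\cF_i$. Under these weaker conditions, omitting the final threshold still gives every coefficient to within $\varepsilon$.
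\end{remark}

\section{Learning Sparse Fields from Update Attempts}\label{sec:sparse}

We turn to Theorem~\ref{thm:intro2}. In this section the chain is the Glauber dynamics, and its rings are observed. We assume only Assumption~\ref{as:width} and known bounds $k\ge1$ on the order and $s\ge1$ on $|\cF_i|$. One may always take $k=n$. Fix a site $i$ and write $f=f_i$.

\subsection{Probabilities of Update Words}

Define operators on functions $g:G\to\mathbb R$ by
\[
T_jg(x)=g(x+e_j),\qquad F_jg=c_j\,T_jg,\qquad H_jg=(1-c_j)\,g .
\]
The operator $F_j$ describes a ring at which $j$ flips, and $H_j$ a ring at which it holds its value. With $\nabla_j=T_j-I$, the generator is $\cL=\sum_jc_j\nabla_j$. A \emph{word} is a product $w=O_1\cdots O_b$ of operators $F_j$ and $H_j$. The number $w\one(x)$ is the probability that consecutive updates of the listed sites, starting from $x$, have the listed outcomes.

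We first bound the effect of inserting generators into a word.

\begin{lemma}\label{lem:analytic}
Let $\omega=1/(16\lambda k)$. Any product of $m$ copies of $\cL$ and at most $L$ operators $F_j,H_j$, in any order, maps $\one$ to a function bounded by $2^L\,m!\,(6/\omega)^m$.
\end{lemma}

\begin{proof}
Write $\nabla_J=\prod_{j\in J}\nabla_j$ and
\[
\|g\|_{(q)}=\sum_{|J|\le q}\omega^{|J|}\|\nabla_Jg\|_\infty .
\]
Each $T_j$ preserves these norms. They are submultiplicative, by repeated use of $\nabla_j(gh)=(\nabla_jg)(T_jh)+g\nabla_jh$.

We claim that $\|c_j\|_{(q)}\le2$ and $\|1-c_j\|_{(q)}\le2$. Regard $f_j$ as a multilinear polynomial in the spins on $[-1,1]^n$, with partial derivatives $\partial_J$. Then $\|\nabla_Jc_j\|_\infty\le2^{|J|}\sup|\partial_J\sigma(f_j)|$. We have $|\sigma|\le1$ on the strip $|\mathrm{Im}\,z|\le1$, so $|\sigma^{(a)}|\le a!$ on $\mathbb R$ by Cauchy's estimate. The chain rule expresses $\partial_J\sigma(f_j)$ as the sum of $\sigma^{(a)}(f_j)\prod_{l\le a}\partial_{B_l}f_j$ over the unordered partitions $\{B_1,\ldots,B_a\}$ of $J$. Hence
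\[
\sum_{J\ne\emptyset}\omega^{|J|}\|\nabla_Jc_j\|_\infty\le\sum_{a\ge1}y^a,\qquad\text{where}\quad y=\sum_{B\ne\emptyset}(2\omega)^{|B|}\sup|\partial_Bf_j|\le2\lambda\left((1+2\omega)^k-1\right)\le\frac12 .
\]
This proves the claim. So $F_j$ and $H_j$ increase each norm by a factor of at most two.

For the generator, we separate the cases $j\notin J$ and $j\in J$, using $\nabla_j^2=-2\nabla_j$ in the second:
\[
\|\cL g\|_{(q-1)}\le2\sum_j\sum_{|J|\le q-1}\omega^{|J|}\|\nabla_J\nabla_jg\|_\infty\le2\left(\frac q\omega+2q\right)\|g\|_{(q)}\le\frac{6q}\omega\|g\|_{(q)} .
\]
The lemma follows by applying these bounds in turn, starting from $\|\one\|_{(m)}=1$.
\end{proof}

The next proof extrapolates to a window of length zero. Polynomial extrapolation in time is used in a similar way to learn quantum Hamiltonians \cite{SMDWB24}.

\begin{lemma}\label{lem:word}
Let $L\ge2$. For every word $w$ of length at most $L$, there is a statistic $Y_w$ of length one, bounded by $(\lambda kL)^{O(L)}$, such that $|\E_xY_w-w\one(x)|\le4^{-L}$ for all $x$.
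\end{lemma}

\begin{proof}
Let $w=O_1\cdots O_b$. For $t>0$, let $N_l(t)$ count the rings in $((l-1)t,lt]$ that have the site and outcome of $O_l$. Put $Y(t)=t^{-b}\prod_lN_l(t)$. The product counts $b$-tuples of rings. Integrating over their times (the Mecke formula for the Poisson clocks) gives the exact identity
\begin{equation}\label{eq:mecke}
\E_xY(t)=\E_v\left[P_{tv_1}O_1P_{tv_2}O_2\cdots P_{tv_b}O_b\one(x)\right].
\end{equation}
Here $v_l=u_l-u_{l-1}\in[0,2]$, where $u_0=0$ and the $u_l$ are independent and uniform on $[l-1,l]$.

Let $m=5L$. Expand the semigroups in \eqref{eq:mecke} by Taylor's formula with integral remainder, from right to left, stopping as soon as a term contains $m$ generators. The terms with fewer generators form a polynomial in $t$ of degree less than $m$. The remainder terms correspond to distinct tuples $(a_1,\ldots,a_b)$ with sum $m$. Each consists of a product as in Lemma~\ref{lem:analytic}, followed by contractions of $\|\cdot\|_\infty$, with total weight $\prod_l(tv_l)^{a_l}/a_l!$. These weights sum to at most $(2Lt)^m/m!$. So $\E_xY(t)$ is within
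\[
2^L(12Lt/\omega)^m
\]
of a polynomial of degree less than $m$. For $t\le t_0:=\omega/(48L)$, this error is at most $2^L4^{-m}$.

Every polynomial $q$ of degree less than $m$ satisfies $q(0)=\sum_{a=1}^m(-1)^{a-1}\binom ma q(at_0/m)$. Our polynomial has constant term $w\one(x)$. Hence
\[
Y=\sum_{a=1}^m(-1)^{a-1}\binom ma\,Y(at_0/m)
\]
has mean within $2^{L-m}=16^{-L}$ of $w\one(x)$.

For each $t$, the counts $N_l(t)$ are dominated by independent Poisson variables of mean at most one. Thus $\E_xY^2\le V:=4^m2^L(m/t_0)^{2L}$. Let $Y_w$ be $Y$ clipped at $\pm16^LV$. Clipping changes the mean by at most $16^{-L}$.
\end{proof}

\subsection{Simulating Local Queries}

A \emph{cell} is a family $C=\{S\subseteq[n]:S\cap J=U\}$, where $U\subseteq J$. We say that $C$ \emph{fixes} the coordinates in $J$. The part of $f$ in this cell is
\begin{equation}\label{eq:cell}
f_C(x)=\sum_{S\in C}\widehat f(S)\chi_S(x)=2^{-|J|}\sum_{e\subseteq J}\chi_U(e)f(x+e).
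\end{equation}
Note that $|f_C|\le2\lambda$.

\begin{proposition}\label{prop:query}
Let $R\ge1$ and $\xi\in(0,1/2]$. There is $L=O_\lambda(R+\log(1/\xi))$ such that, for every cell $C$ fixing at most $R$ coordinates, there are statistics $Y_C$ and $Y_C'$ of length one with
\[
|\E_xY_C-f_C(x)|\le\xi,\qquad|\E_xY'_C-f_C(x)^2|\le\xi\qquad\text{for all }x .
\]
They are bounded by $(\lambda kL)^{O(L)}$, and are computed with $(\lambda kL)^{O(L)}$ passes over the window.
\end{proposition}

\begin{proof}
By \eqref{eq:cell}, it suffices to estimate $f(x+e)$ and $f(x+e)f(x+e')$ for $e,e'$ of weight at most $R$. We treat the product, as the other case is the same with fewer factors.

Each $H_j$ has norm at most $1-\kappa$ on $\|\cdot\|_\infty$. So we have convergent series
\[
T_j=\sum_{a\ge0}H_j^aF_j,\qquad\Phi:=\sum_{a\ge1}\frac{H_i^a}a,
\]
and $\Phi$ is multiplication by $-\log c_i$. By \eqref{eq:balance}, multiplication by $f$ is the operator $\Psi=T_i\Phi T_i-\Phi$. Writing $T_e$ for translation by $e$, we get
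\[
f(x+e)f(x+e')=T_e\Psi T_eT_{e'}\Psi\one(x).
\]
This is a signed sum of four products, each of at most $q=3R+6$ of the series above. Expanding a product gives a sum of words with coefficients in $[0,1]$.

A word with $a$ factors of type $H$ has value at most $(1-\kappa)^a\le(1-\kappa/2)^{2a}$. Discarding the words with $a>A$ therefore changes a product by at most $(1-\kappa/2)^A(2/\kappa)^q$. At most $\binom{A+q}q\le2^L$ words remain, each of length at most $L=A+q$. Replace them by the statistics of Lemma~\ref{lem:word}. The total error is at most
\[
4(1-\kappa/2)^A(2/\kappa)^q+4\cdot2^{-L},
\]
which is at most $\xi$ for a suitable $A=O_\lambda(R+\log(1/\xi))$.
\end{proof}

These bounds hold for every initial state, and the initial state of a window is observed. Together with Proposition~\ref{prop:estimate}, they let us estimate $\E_\nu f_C^2$ and $\E_\nu[\chi_S(f_C-h)]$ to accuracy $2\xi$, for any set $S$ and any explicit bounded function $h$.

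\subsection{Factors of Moderate Order}

The first decoder grows subsets of interactions one site at a time, in the manner of the Fourier sieves in \cite{BMOS05,AFK13}.

\begin{theorem}\label{thm:sieve}
Let $\varepsilon,\zeta\in(0,1/4]$ and $N=s2^k/\varepsilon$. With probability at least $1-\zeta$, all coefficients $\theta_S$ can be learned to within $\varepsilon$, with trajectory length and running time $\poly(n)\cdot N^{O_\lambda(\log\log N)}\log(1/\zeta)$.
\end{theorem}

\begin{proof}
Write $f_{\supseteq J}$ for the part of $f$ in the cell $\{S:S\supseteq J\}$. It vanishes unless $J$ belongs to the family $\mathcal J$ of subsets of members of $\cF_i$, and $|\mathcal J|\le s2^k$. Apply Proposition~\ref{prop:estimate} once, to the statistics for $\E_\nu f_{\supseteq J}^2$ and $\E_\nu[\chi_Sf_{\supseteq J}]$ for all $S\subseteq J$ with $|J|\le k$. Their number enters only through its logarithm, which is $O(k\log(2n))$. We store the windows and compute an estimate only when it is needed. All estimates have error at most $2\xi$.

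Starting from $J=\emptyset$, accept $J$ if the estimate of $\E_\nu f_{\supseteq J}^2$ exceeds $2\xi$. Whenever a set of size less than $k$ is accepted, examine all its extensions by one site. Only sets in $\mathcal J$ are accepted, so at most $1+ns2^k$ sets are examined.

If $J\in\mathcal J$ is not accepted, then some $J'\subseteq J$ was examined and rejected, so $\E_\nu f_{\supseteq J'}^2\le4\xi$. For any $0\le h\le4\lambda^2$, property (B3) and $\kappa\le c_j\le1$ give
\[
\E_\nu h\ge\E_\nu[c_jh]\ge\E_\nu[c_j\,T_jh]-4\lambda^2\eta\ge\kappa\,\E_\nu T_jh-4\lambda^2\eta .
\]
By \eqref{eq:cell}, $f_{\supseteq J}$ is an average of signed translates of $f_{\supseteq J'}$ by vectors of weight at most $k$. Jensen's inequality and at most $k$ applications of the last display yield
\[
\E_\nu f_{\supseteq J}^2\le\xi':=\kappa^{-k}(4\xi+4\lambda^2k\eta).
\]

By M\"obius inversion,
\[
\widehat f(S)=\sum_{J\in\mathcal J,\ J\supseteq S}(-1)^{|J\setminus S|}\,\E_\nu[\chi_Sf_{\supseteq J}].
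\]
We output this sum restricted to the accepted sets $J$, with estimates in place of expectations. It is nonzero for at most $s4^k$ sets $S$. Its error is at most $s2^k(2\xi+\sqrt{\xi'})$, which is at most $\varepsilon$ for a choice $\xi=\eta=N^{-O(\lambda)}$. Since $k\le\log_2N$, Proposition~\ref{prop:query} applies with $L=O_\lambda(\log N)$, and $(\lambda kL)^{O(L)}=N^{O_\lambda(\log\log N)}$.
\end{proof}

\subsection{Interactions of Arbitrary Order}

For large $k$ we cannot list the subsets of an interaction. We use the halving argument of Wigderson and Yehudayoff \cite{WY16} for population recovery, in the following form.

\begin{lemma}\label{lem:halving}
Let $\nu$ be any distribution and let $m\ge1$. Suppose that a cell $C$ contains at most $m$ members of $\cF_i$, and that $\|f_{C'}\|_{L^2(\nu)}\le\gamma$ for every cell $C'\subseteq C$ fixing at most $\log_2m$ further coordinates. Then $|\widehat f(S)|\le m^{\lfloor\log_2m\rfloor}\gamma$ for all $S\in C$.
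\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=1$ holds because $|\chi_S|=1$. Let $U\in C$ be a coordinatewise majority of $\cF_i\cap C$. Any other member $S$ disagrees with $U$ at some coordinate. Fixing this coordinate places $S$ in a cell with at most $m/2$ members, so $|\widehat f(S)|\le m^{\lfloor\log_2m\rfloor-1}\gamma$ by induction. If $U\in\cF_i$, the triangle inequality in $L^2(\nu)$ bounds $|\widehat f(U)|$ by $\gamma$ plus the sum of the at most $m-1$ other coefficients.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $\varepsilon,\zeta\in(0,1/4]$ and $M=\log_2^2(2s)+\log_2(1/\varepsilon)$. With probability at least $1-\zeta$, all coefficients $\theta_S$ can be learned to within $\varepsilon$, with trajectory length and running time $(nM)^{O_\lambda(M)}\log(1/\zeta)$.
\end{theorem}

\begin{proof}
Put $\varepsilon_0=2s^{\log_2s}\sqrt\xi$ and $\varepsilon_h=2(s+1)\varepsilon_{h-1}$. We define a procedure $\mathrm{Decode}(C,h)$ that either fails or returns a polynomial. Provided that all estimates have error at most $2\xi$, it has two properties:
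\begin{enumerate}
\item[(a)] A returned polynomial is supported on $\cF_i\cap C$, and each of its coefficients is within $\varepsilon_h$ of the corresponding coefficient of $f_C$.
\item[(b)] The procedure does not fail if $|\cF_i\cap C|<2^h$.
\end{enumerate}

For $h=0$, use one application of Proposition~\ref{prop:estimate} to estimate $\E_\nu f_{C'}^2$ for all cells $C'\subseteq C$ that fix at most $\log_2s$ further coordinates. Return zero if every estimate is at most $2\xi$, and fail otherwise. Property (b) is immediate, and (a) is Lemma~\ref{lem:halving} with $\gamma=2\sqrt\xi$.

For $h\ge1$, each coordinate $j$ not fixed by $C$ splits $C$ into two halves. Run Decode on all these halves at level $h-1$. Fail if both halves fail for some $j$. If $|\cF_i\cap C|<2^h$, then for each $j$ one half has fewer than $2^{h-1}$ members, which proves (b).

Otherwise, choose one successful half for each $j$. Exactly one set $U\in C$ lies in none of the chosen halves. For every other $S\in C$, let $b_S$ be its coefficient in the polynomial returned for the first chosen half that contains $S$. By induction, $|b_S-\widehat f(S)|\le\varepsilon_{h-1}$, and both numbers vanish unless $S\in\cF_i$. Let $b_U$ be an estimate of
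\[
\E_\nu\Bigl[\chi_U\Bigl(f_C-\sum_{S\in C\setminus\{U\}}b_S\chi_S\Bigr)\Bigr].
\]
Whatever $\nu$ is, $|b_U-\widehat f(U)|\le s\varepsilon_{h-1}+2\xi\le(s+1)\varepsilon_{h-1}$. Replace $b_U$ by zero if $|b_U|\le(s+1)\varepsilon_{h-1}$, and return $\sum_{S\in C}b_S\chi_S$. This satisfies (a).

We call Decode on the cell of all sets, at level $h=\lceil\log_2(s+1)\rceil$. To ensure $\varepsilon_h\le\varepsilon$, it suffices to take $\log(1/\xi)=O(M)$. The recursion examines $(2n)^{O(\log(2s))}$ cells, each fixing $O(\log(2s))$ coordinates. Proposition~\ref{prop:query} thus applies with $L=O_\lambda(M)$ and $k\le n$. A union bound over all estimates and all sites completes the proof.
\end{proof}

\appendix
\section{Lower Bounds on the Trajectory Length}

Both bounds concern the Glauber dynamics with observed update attempts, and hold for learners of unlimited running time. Run two chains with rates $c_j$ and $c'_j$ from the same initial state, with the same clocks and marks. They agree until some mark falls between the two rates. The total variation distance between the observations up to time $T$ is therefore at most
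\begin{equation}\label{eq:couple}
\sum_j\int_0^T\E\,|c_j(X_t)-c_j'(X_t)|\,dt,
\end{equation}
where $X$ is the first chain. If this is less than $1/3$, no learner identifies the model with probability $2/3$ in both cases.

\begin{proposition}\label{prop:lb1}
For $\lambda\ge2$ and $r\ge2$, there are two models on $r$ sites with different interactions that satisfy Assumptions~\ref{as:width} and \ref{as:dim} with $\alpha=2^{-r}$, such that distinguishing them from $X_0=0$ requires $T\ge e^{2(\lambda-1)(r-1)}/(3r)$.
\end{proposition}

\begin{proof}
Let $\psi=(\lambda-1)\sum_j\chi_{\{j\}}$ and $\psi'=\psi+2^{-r}\prod_j(1-\chi_{\{j\}})$, ignoring the constant term. The added function is the indicator of the all-ones vector. So $c_j$ and $c'_j$ agree unless the other $r-1$ coordinates all equal $1$. Under the first chain the coordinates are independent, and at any time each equals $1$ with probability at most $e^{-2(\lambda-1)}$. Hence \eqref{eq:couple} is at most $rTe^{-2(\lambda-1)(r-1)}$.
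\end{proof}

\begin{proposition}\label{prop:lb2}
For $2\le k\le n$, there are two models of width at most $2$ and order at most $k$, with a coefficient that differs by $3^{-(k-1)}$, such that distinguishing them from some initial state requires $T\ge\binom{n-1}{k-1}^{1/2}/(3n)$.
\end{proposition}

\begin{proof}
Let $\psi=h\sum_{j<n}\chi_{\{j\}}$ with $\tanh h=1/2$, and let $\pi$ be the corresponding product measure. Let $\psi'=\psi+\chi_{\{n\}}g$, where
\[
g=\binom{n-1}{k-1}^{-1}\sum_{J\subseteq[n-1],\ |J|=k-1}\ \prod_{j\in J}\frac{2\chi_{\{j\}}-1}3 .
\]
The coefficients of $g$ have absolute sum at most one, and its constant term is $(-1/3)^{k-1}$. The products in the sum are bounded by one and orthogonal in $L^2(\pi)$, so $\E_\pi|g|\le\binom{n-1}{k-1}^{-1/2}$. Moreover,
\[
|c_j(x)-c_j'(x)|\le\tfrac14\left(|g(x)|+|g(x+e_j)|\right),\qquad\pi(x+e_j)\le3\pi(x).
\]
The average of \eqref{eq:couple} over $X_0\sim\pi$ is thus at most $nT\,\E_\pi|g|$. Some initial state satisfies the same bound.
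\end{proof}

\end{document}
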